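\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumptions}[Theorem]{Assumptions}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Constrained Mean-Field Forward-Backward SDEs with Jumps\\ and a Hurst Law for the Value of Stored Energy}
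\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve a stationary, scalar, monotone mean-field forward-backward SDE whose forward component is confined to $[0,C]$. Suppose that the input rate is a L\'evy moving average with exponential moments and Hurst index $H\in(0,1)$, and that the drift is differentiable at the origin. We prove that, as $C\to\infty$, the rescaled solution converges to the solution of a system driven by fractional Brownian motion. The backward component of the limit is a stationary strict local martingale with tail exponent $(2-H)/(1-H)$. The same exponent holds for large finite $C$ over a polynomial range of heights, whereas under perfect foresight all rescaled moments stay bounded. We then apply these results to a storage game with hard battery constraints. There the backward component is the marginal value of stored energy and, when exchange is frictionless, the spot price, up to an additive constant.
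\end{abstract}

\section{Introduction}

\paragraph{Mean-field forward-backward SDEs with jumps}
This paper deals with coupled forward-backward SDEs (FBSDEs) of mean-field type in which the state must remain in an interval. Hu and Peng \cite{HP} solved unconstrained FBSDEs on arbitrary horizons under a monotonicity condition, and Carmona and Delarue \cite{CD} studied fully coupled mean-field systems. Manai, Matoussi and Salhi \cite{MMS} considered monotone mean-field systems with jumps. We refer to Feng and Garry \cite{FG} for recent results in this direction.

The motivation of \cite{MMS} is the storage game of Alasseur, Ben Tahar and Matoussi \cite{ABM}, which was designed to show how distributed batteries affect the price of electricity. The model of \cite{MMS} stresses that production is unpredictable, and it includes the constraint $0\le S_t\le S_{\max}$ on the battery level. However, the optimality system solved there is the unconstrained one, as in \cite[Remark 2.2]{ABM}. Related models of price formation with storage were developed in \cite{GS,DST}. In an unconstrained linear-quadratic model the price is an affine functional of the production. Such a model cannot describe what happens to the price when the batteries are about to run out.

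\paragraph{Storage with finite capacity and memory}
In the theory of competitive storage, the price has no drift as long as no constraint binds, apart from carrying costs; see Deaton and Laroque \cite{DL} and Cruise, Flatley, Gibbens and Zachary \cite{CFGZ}. Since Hurst \cite{Hu} it has been known that cumulated natural inflows may fluctuate like $t^H$ with $H\neq1/2$, and long memory has been reported for wind \cite{HR}. Norros \cite{No} studied a store with fractional Brownian input and a fixed release rate.

The closest work to ours is that of Lifshits and Setterqvist \cite{LS}. They keep a particle within a fixed distance of a Brownian motion at least kinetic energy, and show that the best Markovian feedback is a tangent. Its stationary speed has tail exponent $3$. Lifshits and Podchishchailov \cite{LP} found the law of the optimal speed when the whole Brownian path is known in advance. For fractional Brownian motion, Kabluchko and Lifshits \cite{KL} and Autran \cite{Au} study tracking problems in which a penalty replaces the constraint. With a hard constraint and $H\ne1/2$, there is neither a finite-dimensional Bellman equation nor a linear structure. We know of no earlier result on the law of the optimal adapted control in that case, even without mean-field interaction.

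\paragraph{Contributions}
We study a stationary system for the level $S\in[0,C]$ of a store and the marginal value $Y$ of its content, with common and individual noise. We first prove existence, and uniqueness of $Y$, in an arbitrary stationary filtration under a moment condition \textbf{(H1)}. Our main results concern input rates that are L\'evy moving averages with exponential moments and Hurst index $H\in(0,1)$. This is condition \textbf{(H2)}. Put
\begin{equation}\label{exponents}
\nu=\frac{1-H}{H},\qquad \gamma=\frac{2-H}{1-H}=2+\frac1\nu .
\end{equation}
\begin{itemize}
\item \emph{The tail law} (Theorem \ref{thm:tail}). For large $C$, and up to an arbitrarily small error in the exponents,
\[
\P(|Y|>zC^{-\nu})\approx z^{-\frac{2-H}{1-H}},\qquad \P(S\le\delta C)\approx\delta^{\frac{2-H}{H}},
\]
uniformly for $1\le z\le C^{\nu-\eps}$ and $1/C\le\delta\le1$. Thus a light-tailed input produces a power law, whose exponent depends only on the memory of the input. The cause is unpredictability: under perfect foresight all moments of $C^\nu Y$ are bounded (Proposition \ref{prop:foresight}).
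\item \emph{An invariance principle} (Theorem \ref{thm:limit}). If the drift is differentiable at the origin, the rescaled solution converges to the solution of a mean-field system driven by fractional Brownian motion. The limit does not depend on the law of the jumps.
\item \emph{The structure of the limit} (Theorem \ref{thm:frac}). In the limit the store is never empty or full, and $Y$ is a strict local martingale, which is the usual model of a price bubble \cite{CH}. It upcrosses each interval $[y,y']$ at the exact mean rate $r/(y'-y)$, where $r$ is the marginal value of capacity.
\end{itemize}
The last statement explains the exponent. Spikes of height $z$ occur at a rate of order $1/z$. One expects a spike to last until the control overcomes the noise, that is, for a time $\tau$ with $z\tau\approx\tau^H$. The fraction of time spent above $z$ should then be $z^{-1}z^{-1/(1-H)}=z^{-\gamma}$. Our proof uses convex duality and a truncation inequality (Lemma \ref{lem:spike}), and needs no Markov property.

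The paper is organized as follows. Section \ref{sec:frame} fixes the notation. Section \ref{sec:system} studies the system under \textbf{(H1)} and then under \textbf{(H2)}. Section \ref{sec:appl} applies the results to a stationary one-region version of the game of \cite{ABM,MMS}, with the constraint enforced. Two auxiliary lemmas are proved in the Appendix.

\section{Framework: Notations and setting}\label{sec:frame}

We work on a complete standard probability space $(\Omega,\Fc,\P)$ with a measurable, measure-preserving and ergodic flow $(\theta_t)_{t\in\R}$. A random variable $\xi$ is identified with the stationary process $\xi_t=\xi\circ\theta_t$. If $\xi\in L^q$ with $q<\infty$, this process is continuous in $L^q$. The filtration $(\Fc_t)_{t\in\R}$ satisfies the usual conditions and $\Fc_t=\theta_t^{-1}\Fc_0$.

The common noise is a $\sigma$-field $\Gc$ with $\theta_t^{-1}\Gc=\Gc$ for all $t$. We write $\bar\xi=\E[\xi|\Gc]$ and assume that $\bar\xi$ is $\Fc_0$-measurable whenever $\xi$ is. The input, or cumulated net demand, is a continuous square-integrable process $(X_t)_{t\in\R}$. It satisfies $X_0=0$ and $X_{t+s}-X_s=X_t\circ\theta_s$, and $X_t$ is $\Fc_0$-measurable for $t\le0$.

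We use the following notation.
\begin{itemize}
\item $\Hb=L^2(\Fc_0)$, and $\|\cdot\|_q$ is the norm of $L^q(\P)$.
\item A \emph{policy} is a pair $(S,u)\in\Hb^2$ such that $S_t=S_0+\int_0^tu_s\,ds-X_t$ a.s.\ for each $t$. We call $u$ its rate and use the continuous version of $(S_t)$. The set of policies with $0\le S\le C$ is denoted by $\Ac_C$.
\item For $F\in\Hb$ and $h>0$,
\[
\Delta_hF=\frac1h\,\E[F_h-F\,|\,\Fc_0],\qquad V(F)=\sup_{h>0}\E(\Delta_hF)^+ .
\]
By stationarity, $\E(\Delta_hF)^+=\E(\Delta_hF)^-$.
\item $K$ and $c$ are positive constants that may change from line to line. They never depend on the capacity $C$.
\end{itemize}

The set of policies is convex and closed in $\Hb^2$, and a constant may be added to $S$. If $(S,u)$ and $(S',u')$ are policies, then $B=S-S'$ has absolutely continuous paths. This has two consequences. First, by the chain rule, $S\vee S'$ is a policy with rate $u\one_{\{S\ge S'\}}+u'\one_{\{S<S'\}}$, and similarly for $S\wedge S'$. Second, $(B-B_{-h})/h\to u-u'$ in $L^2$. Since $\E[FB_{-h}]=\E[F_hB]$, this gives the integration by parts formula
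\begin{equation}\label{ibp}
\E[F(u-u')]=\lim_{h\downarrow0}\E[(S'-S)\Delta_hF],\qquad F\in\Hb .
\end{equation}

\section{The system of constrained mean-field FBSDEs with jumps}\label{sec:system}

For $C>0$ we look for stationary solutions of
\[
(\mathbf S_C)\qquad
\begin{cases}
dS_t=\big[\varphi(Y_t)+\chi(Y_t-\bar Y_t)\big]dt-dX_t, & 0\le S_t\le C,\\[2pt]
dY_t=dM_t-dR^-_t+dR^+_t, & S_t\,dR^-_t=(C-S_t)\,dR^+_t=0 .
\end{cases}
\]
Here $M$ is a local martingale and $R^\pm$ are predictable and nondecreasing. If the filtration is generated by a Brownian motion $W$ and a Poisson measure $\pi$, then $dM_t$ has the usual form $Z_t\,dW_t+\int U_t(e)\,\tilde\pi(dt,de)$. The following conditions are in force throughout.

\begin{Assumptions}
We have $\chi\ge0$ and $\varphi(0)=0$. There are constants $0<b_0\le b_1$ such that $b_0(y'-y)\le\varphi(y')-\varphi(y)\le b_1(y'-y)$ for all $y<y'$.
\end{Assumptions}

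For $Y\in\Hb$ define
\[
\Bc(Y)=\varphi(Y)+\chi(Y-\bar Y),\qquad \Ec(Y)=\E\int_0^Y\varphi(y)\,dy+\frac\chi2\|Y-\bar Y\|_2^2 .
\]
The operator $\Bc=\nabla\Ec$ is Lipschitz and strongly monotone on $\Hb$. Hence the convex conjugate $J$ of $\Ec$ is strictly convex and $C^1$, with $\nabla J=\Bc^{-1}$ and $c\|u\|_2^2\le J(u)\le K\|u\|_2^2$. If $f$ is Lipschitz and nondecreasing with $f(0)=0$, then
\[
\E[f(Y)(Y-\bar Y)]=\E[(f(Y)-f(\bar Y))(Y-\bar Y)]\ge0,
\]
and therefore
\begin{equation}\label{markov}
\E[f(Y)\Bc(Y)]\ge b_0\,\E[f(Y)Y].
\end{equation}

Because $M$ is only a local martingale, the pathwise conditions in $(\mathbf S_C)$ need not determine the solution (Remark \ref{rem:nonunique}). We therefore impose them on the conditional drift of $Y$. Proposition \ref{prop:path} will show that this implies the pathwise form.

\begin{Definition}
A \emph{solution} of $(\mathbf S_C)$ is a pair $(S,Y)\in\Hb^2$ such that $(S,\Bc(Y))\in\Ac_C$ and
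\begin{equation}\label{compl}
e_h:=\E\big[S(\Delta_hY)^-+(C-S)(\Delta_hY)^+\big]\longrightarrow0\qquad(h\downarrow0).
\end{equation}
For a solution we always write $u=\Bc(Y)$.
\end{Definition}

\subsection{Existence and uniqueness under \textbf{(H1)}}

Fix $H\in(0,1)$, define $\nu$ and $\gamma$ by \eqref{exponents}, and consider the assumption
\[
\textbf{(H1)}\qquad \|X_t\|_q\le K_q\,t^H\quad\text{for all $t>0$ and all $q<\infty$.}
\]
We begin by constructing policies with a prescribed capacity.

\begin{Lemma}\label{lem:track}
Assume \textbf{\upshape(H1)}. For all $\delta,\tau>0$ there is $(G,v)\in\Ac_\delta$ such that
\begin{equation}\label{track}
\|v+X_{-\tau}/\tau\|_q\le K_q\,\tau^{H-1}(\tau^H/\delta)^{2/H},\qquad 2\le q<\infty,
\end{equation}
where $K_q$ depends only on $q$, $H$ and the constants in \textbf{\upshape(H1)}. In particular, the choice $\tau=\delta^{1/H}$ gives
\begin{equation}\label{track2}
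\|v\|_q\le K_q\,\delta^{-\nu},\qquad 2\le q<\infty .
\end{equation}
\end{Lemma}

\begin{proof}
For $j\ge0$ put $\tau_j=2^{-j}\tau$, $d_j=\frac\delta2(1-2^{-jH/2})$ and
\[
G^j=\frac1{\tau_j}\int_{-\tau_j}^0X_s\,ds,\qquad v^j=-\frac{X_{-\tau_j}}{\tau_j}.
\]
Since $G^j_t=\tau_j^{-1}\int_{t-\tau_j}^tX_s\,ds-X_t$, each $(G^j,v^j)$ is a policy. Moreover $\|G^j\|_q\le K\tau_j^H$ and $\|v^j\|_q\le K\tau_j^{H-1}$.

Let $(\hat G^0,\hat v^0)=(G^0,v^0)$, and let $\hat G^j$ be the projection of $\hat G^{j-1}$ onto the interval $[G^j-d_j,G^j+d_j]$. This is again a policy. Its rate $\hat v^j$ equals $\hat v^{j-1}$ where $\hat G^j=\hat G^{j-1}$, and equals $v^j$ elsewhere. As $|\hat G^{j-1}-G^{j-1}|\le d_{j-1}$, a change at step $j$ can occur only on the event
\[
E_j=\{|G^j-G^{j-1}|>d_j-d_{j-1}\}.
\]
Markov's inequality of order $4q/H$ gives $\P(E_j)^{1/(2q)}\le K2^{-j}(\tau^H/\delta)^{2/H}$. By the Borel--Cantelli lemma, $(\hat G^j,\hat v^j)$ is a.s.\ eventually equal to a pair $(\hat G,v)$. By H\"older's inequality,
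\[
\Big\|\sup_j|\hat v^j-v^0|\Big\|_q\le\sum_{j\ge1}\|v^j-v^0\|_{2q}\,\P(E_j)^{1/(2q)}\le K\tau^{H-1}(\tau^H/\delta)^{2/H}\sum_{j\ge1}2^{-jH}.
\]
We also have $|\hat G^j|\le\delta/2+|G^j|$ and $\sum_j\|G^j\|_2<\infty$. So the convergence holds in $\Hb^2$, the limit is a policy, and $|\hat G|\le\delta/2$. Take $G=\hat G+\delta/2$.
\end{proof}

Define $\lambda(C)=\inf\{J(u):(S,u)\in\Ac_C\}$. This function is convex and nonincreasing, and $\lambda(C)\le KC^{-2\nu}$ by \eqref{track2}.

\begin{Theorem}\label{thm:exist}
Assume \textbf{\upshape(H1)} and let $C>0$.
\begin{enumerate}
\item[(i)] A pair $(S,Y)$ solves $(\mathbf S_C)$ if and only if $(S,\Bc(Y))$ minimizes $J$ on $\Ac_C$. A solution exists and $Y$ is unique. If $X$ is $\Gc$-measurable, then $Y=\bar Y$.
\item[(ii)] If $\lambda(C)>0$, then $S$ is unique, with essential infimum $0$ and essential supremum $C$.
\item[(iii)] The function $\lambda$ is differentiable, and $r=r(C):=-\lambda'(C)$ satisfies
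\[
r=V(Y)=\lim_{h\downarrow0}\E(\Delta_hY)^+\le KC^{-2\nu-1}.
\]
Moreover,
\begin{equation}\label{rent}
\E[Y(v-u)]\ge(C-\delta)\,r\qquad\text{for all $\delta\in(0,C)$ and $(G,v)\in\Ac_\delta$.}
\end{equation}
\end{enumerate}
\end{Theorem}

\begin{proof}
The set $\Ac_C$ is nonempty, convex and closed, and $J$ is coercive and strictly convex. Hence a minimizer $(S,u)$ exists and $u$ is unique. Put $Y=\nabla J(u)$. We compare this minimizer with policies of larger and of smaller capacity.

Let $\xi=\one_{\{\Delta_hY>0\}}$. For $\eps>0$, the variable $S+\frac\eps h\int_{-h}^0\xi_s\,ds$ defines a policy in $\Ac_{C+\eps}$ with rate $u+\eps(\xi-\xi_{-h})/h$. Differentiating at $\eps=0$ gives
\[
\lambda'(C+)\le\frac1h\E[Y(\xi-\xi_{-h})]=-\E(\Delta_hY)^+ .
\]
Consequently, for all $h>0$,
\begin{equation}\label{upV}
\E(\Delta_hY)^+\le V(Y)\le-\lambda'(C+)\le-\lambda'(C-).
\end{equation}
Next let $(G,v)\in\Ac_\delta$ with $\delta<C$. Then $(1-\eps)(S,u)+\eps(G,v)\in\Ac_{C-\eps(C-\delta)}$. Differentiating at $\eps=0$ and using \eqref{ibp}, we get
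\begin{equation}\label{lowV}
-(C-\delta)\lambda'(C-)\le\E[Y(v-u)]=\lim_{h\downarrow0}\E[(S-G)\Delta_hY].
\end{equation}
Now $\E[S\Delta_hY]=C\,\E(\Delta_hY)^+-e_h$ and $-\E[G\Delta_hY]\le\delta V(Y)$. Lemma \ref{lem:track} allows us to let $\delta\to0$, so
\[
-C\lambda'(C-)\le\liminf_{h\downarrow0}\big(C\,\E(\Delta_hY)^+-e_h\big).
\]
Together with \eqref{upV}, this shows that $e_h\to0$, that $\lambda$ is differentiable, and that $\E(\Delta_hY)^+\to V(Y)=r$. Thus $(S,Y)$ is a solution, and \eqref{rent} is contained in \eqref{lowV}. By convexity, $r\le2\lambda(C/2)/C\le KC^{-2\nu-1}$.

Conversely, let $(S,Y)$ be a solution and $(S',u')\in\Ac_C$. By \eqref{ibp}, $\E[Y(u-u')]\le\lim e_h=0$. So $(S,u)$ is a minimizer.

Jensen's inequality gives $\Ec(\bar F)\le\Ec(F)$ for all $F\in\Hb$, and hence $J(\bar u)\le J(u)$. If $X$ is $\Gc$-measurable, then $(\bar S,\bar u)\in\Ac_C$, so $u=\bar u$. It follows that $Y=\varphi^{-1}(u)=\bar Y$.

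Finally, two minimizers have the same rate, so by ergodicity they differ by a constant. Suppose that $\lambda(C)>0$. As $\lambda$ is convex and tends to $0$, we have $\lambda(C')>\lambda(C)$ for $C'<C$. Hence no minimizer takes its values in an interval shorter than $C$. This proves (ii).
\end{proof}

\begin{Proposition}\label{prop:path}
Under \textbf{\upshape(H1)}, the process $(Y_t)_{t\ge0}$ has a c\`adl\`ag version that satisfies the second line of $(\mathbf S_C)$.
\end{Proposition}

\begin{proof}
The process $Y$ is continuous in $L^1$. For each partition of $[0,T]$ we have $\sum_i\E|\E[Y_{t_{i+1}}-Y_{t_i}|\Fc_{t_i}]|\le2rT$. By Rao's theorem (\cite{Ra}, \cite[Section III.4]{Pr}), such a process has a version on $[0,T]$ that is the difference of two nonnegative c\`adl\`ag supermartingales. Hence $Y=Y_0+M+R^+-R^-$, where $M$ is a local martingale and $R^+-R^-$ is the Jordan decomposition of a predictable process of finite variation. Also, by reversed supermartingale convergence, $Y_{\sigma_n}\to Y_\sigma$ in $L^1$ for bounded stopping times $\sigma_n\downarrow\sigma$.

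Fix dyadic numbers $s\ge0$ and $\eps>0$, and let $\sigma=\inf\{t\ge s:S_t<\eps\}$. Let $\sigma_n$ be the first point of $2^{-n}\mathbb Z\cap[s,\infty)$ at which $S<\eps$. Then $\sigma_n\downarrow\sigma$, because $S$ is continuous. Take dyadic $t'\ge t\ge s$ and $A\in\Fc_t$. Summing over the grid, we obtain for large $n$
\[
\E\big[\one_A(Y_{t'\wedge\sigma_n}-Y_{t\wedge\sigma_n})\big]\ge-(t'-t)\,e_{2^{-n}}/\eps .
\]
Letting $n\to\infty$ shows that $(Y_{t\wedge\sigma})_{t\ge s}$ is a submartingale. Thus $dR^-$ does not charge $(s,\sigma)$. These countably many intervals cover $\{t>0:S_t>0\}$. The argument for $R^+$ is symmetric.
\end{proof}

\subsection{A priori estimates under \textbf{(H1)}}

The next lemma is the key estimate. We test the equation against a truncation of $Y$, as in Stampacchia's method for elliptic equations. The point is that truncation does not increase $V$.

\begin{Lemma}\label{lem:spike}
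Assume \textbf{\upshape(H1)} and let $(S,Y)$ solve $(\mathbf S_C)$. For all $y\ge0$, $\delta>0$ and $(G,v)\in\Ac_\delta$,
\[
\|(|Y|-y)^+\|_2^2\le\frac{4\delta r}{b_0}+\frac1{b_0^2}\,\|(|v|-b_0y)^+\|_2^2 .
\]
\end{Lemma}

\begin{proof}
Let $F=(Y-y)^+$. By convexity, $F_h-F\ge\one_{\{Y>y\}}(Y_h-Y)$, so $(\Delta_hF)^-\le(\Delta_hY)^-$. Hence $\E(\Delta_hF)^+=\E(\Delta_hF)^-\le r$, and
\[
\E[(G-S)\Delta_hF]\le\delta\,\E(\Delta_hF)^++\E[S(\Delta_hF)^-]\le\delta r+e_h .
\]
By \eqref{ibp}, $\E[F(u-v)]\le\delta r$. By \eqref{markov}, $\E[Fu]\ge b_0\E[F(F+y)]$. Therefore
\[
b_0\|F\|_2^2\le\delta r+\E[F(v-b_0y)]\le\delta r+\frac{b_0}2\|F\|_2^2+\frac1{2b_0}\|(v-b_0y)^+\|_2^2 .
\]
The pair $(C-S,-Y)$ solves the system with data $-X$ and $-\varphi(-\,\cdot)$, for which $(\delta-G,-v)$ is a policy. This gives the corresponding bound for $(-Y-y)^+$. Adding the two bounds proves the lemma.
\end{proof}

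We now introduce the natural scaling. Replace the flow by $(\theta_{C^{1/H}t})_{t\in\R}$ and set
\begin{equation}\label{scaling}
X^C_t=\frac{X_{C^{1/H}t}}C,\qquad S^C=\frac SC,\qquad Y^C=C^\nu Y,\qquad u^C=C^\nu u .
\end{equation}
Then $(S^C,Y^C)$ solves $(\mathbf S_1)$ with input $X^C$ and with $\varphi_C(y)=C^\nu\varphi(C^{-\nu}y)$ in place of $\varphi$. The constants $b_0,b_1,\chi$ and those in \textbf{(H1)} are unchanged. The quantities $\lambda$ and $r$ become $\lambda^C=C^{2\nu}\lambda(C)$ and $r^C=C^{2\nu+1}r(C)$, which are bounded.

\begin{Proposition}\label{prop:moments}
Under \textbf{\upshape(H1)}, $\sup_{C>0}\|Y^C\|_q<\infty$ for every $q<\gamma$.
\end{Proposition}

\begin{proof}
Apply Lemma \ref{lem:spike} and \eqref{track2} to the rescaled system. For all $z\ge1$, $\delta>0$ and $m\ge2$,
\[
z^2\,\P(|Y^C|>2z)\le K\delta+K_m\,z^{2-m}\delta^{-\nu m}.
\]
Given $\eps\in(0,1)$, take $\delta=z^{-(1-\eps)/\nu}$ and $m=\gamma/\eps$. This gives $\P(|Y^C|>2z)\le Kz^{-\gamma+\eps/\nu}$, and $\eps$ is arbitrary.
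\end{proof}

When the future is known, the restriction $q<\gamma$ disappears. This is a mean-field version of the classical fact that a taut string minimizes all convex energies at once; see \cite{LS,LP}.

\begin{Proposition}\label{prop:foresight}
Assume \textbf{\upshape(H1)} and $\Fc_t=\Fc$ for all $t$. Then $\sup_{C>0}\|Y^C\|_q<\infty$ for every $q<\infty$.
\end{Proposition}

\begin{proof}
Let $q\ge2$ and $f(y)=\operatorname{sgn}(y)(|y|\wedge n)^{q-1}$. There is now no conditioning in $\Delta_h$, so $\Delta_hf(Y)=\xi\,\Delta_hY$ with $0\le\xi\le\operatorname{Lip}(f)$. For $(G,v)\in\Ac_C$, formula \eqref{ibp} gives $\E[f(Y)(u-v)]\le\operatorname{Lip}(f)\lim e_h=0$. By \eqref{markov} and H\"older's inequality, $b_0\||Y|\wedge n\|_q\le\|v\|_q$. Let $n\to\infty$ and use \eqref{track2} with $\delta=C$.
\end{proof}

\subsection{The tail law under \textbf{(H2)}}

We turn to inputs that are revealed gradually.

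\medskip\noindent\textbf{(H2)} The process $L=(L^0,L^1)$ is a two-sided centred L\'evy process in $\R^d$ with identity covariance and $\E e^{c|L_1|}<\infty$ for some $c>0$. Its blocks $L^0$ (common noise) and $L^1$ (individual noise) are independent. We work on its canonical space, with the flow that shifts increments. The $\sigma$-field $\Fc_t$ is generated by the increments of $L$ up to time $t$, and $\Gc=\sigma(L^0)$, both completed. The input is
\[
X_t=\int_\R\big(\kappa(t-s)-\kappa(-s)\big)\cdot dL_s ,
\]
where $\kappa=0$ on $(-\infty,0]$ and, for some $a=(a^0,a^1)\in\R^d\setminus\{0\}$, one of the following holds.
\begin{itemize}
\item \emph{Regular case:} $\kappa(t)=\int_0^tk(s)\,ds$ with $|k(t)|\le K(1+t)^{H-3/2}$, and $t^{1/2-H}\kappa(t)\to a$ as $t\to\infty$.
\item \emph{Fractional case:} $L$ is a Brownian motion and $\kappa(t)=a\,t^{H-1/2}$ for $t>0$.
\end{itemize}

In the regular case $X_t=\int_0^tD_s\,ds$, with the moving average $D_t=\int_{-\infty}^tk(t-s)\cdot dL_s$. In the fractional case $X$ is a multiple of a fractional Brownian motion.

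The next lemma says that no observable event, unless it is extremely rare, protects against a rise in demand at all of $n$ successive time scales. Control of the forecast along geometric scales also appears in Peyre's work on fractional Brownian motion at stopping times \cite{Pe}. The proof is in the Appendix.

\begin{Lemma}\label{lem:unpred}
Assume \textbf{\upshape(H2)}. Then \textbf{\upshape(H1)} holds. Moreover, for every $N>0$ there are $c>0$ and $h_0\ge0$, with $h_0=0$ in the fractional case, such that:
\begin{enumerate}
\item[(i)] $\|X_t\|_2\ge c\,t^H$ for all $t>h_0$;
\item[(ii)] for all $\tau>h_0$, all integers $n\ge1$ and all $A\in\Fc_0$, there is $h\in[\tau,2^n\tau]$ with
\[
\P\big(A\cap\{X_h\ge4h^H\}\big)\ge\frac cn\big(\P(A)-2^{-Nn}\big).
\]
\end{enumerate}
\end{Lemma}

Every $(S,u)\in\Ac_C$ satisfies $t\|u\|_2\ge\|X_t\|_2-C$. Taking $t=(2C/c)^{1/H}$ in (i) gives $\lambda(C)\ge cC^{-2\nu}$ for large $C$. In particular $\lambda$ is positive everywhere, so $S$ is unique. By convexity, $r(C)\ge(\lambda(C)-\lambda(mC))/(mC)$ for $m>1$. Choosing a large constant $m$, we find
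\begin{equation}\label{rlow}
c\le\lambda^C\le K,\qquad c\le r^C\le K
\end{equation}
for large $C$, and for all $C$ in the fractional case.

\begin{Theorem}\label{thm:tail}
Assume \textbf{\upshape(H2)} and let $\eps\in(0,\nu)$. There are $K$ and $C_0$ such that, for $C\ge C_0$, the solution of $(\mathbf S_C)$ satisfies
\begin{align}
K^{-1}z^{-\frac{2-H}{1-H}-\eps}&\le\P\big(|Y|>zC^{-\nu}\big)\le Kz^{-\frac{2-H}{1-H}+\eps}, && 1\le z\le C^{\nu-\eps},\label{tailY}\\
K^{-1}\delta^{\frac{2-H}{H}+\eps}&\le\P(S\le\delta C)\le K\delta^{\frac{2-H}{H}-\eps}, && 1/C\le\delta\le1.\label{tailS}
\end{align}
The bounds \eqref{tailS} also hold with $C-S$ in place of $S$. In the fractional case all these bounds hold for every $C>0$, $z\ge1$ and $\delta\in(0,1]$.
\end{Theorem}

\begin{proof}
We work with the rescaled system \eqref{scaling} and drop the superscript $C$. The upper bound in \eqref{tailY} follows from Proposition \ref{prop:moments}. That proposition also bounds $\|u\|_q$ for $q<\gamma$, because
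\begin{equation}\label{ubound}
|u|\le\tfrac12K_1\big(|Y|+\E[|Y|\,|\,\Gc]\big),\qquad K_1=2(b_1+\chi).
\end{equation}
Note that $(2-H)/H=\nu\gamma$. Fix $0<\eta<\min(\eps,1)$. For $\delta\le1/2$ put $A=\{S\le2\delta\}$ and $\Pi(\delta)=\P(A)$.

\emph{Step 1: an optimal store is often nearly empty.} Take $(G,v)\in\Ac_\delta$ as in \eqref{track2}. The policy $S'=S\vee(G+\delta)$ takes values in $[\delta,1]$, so $S'-\delta$ defines a policy in $\Ac_{1-\delta}$. Its rate $u'$ satisfies $|u'-u|\le(|v|+|u|)\one_A$. Let $2<q<\gamma$. By \eqref{rlow}, \eqref{rent} and H\"older's inequality,
\[
c\,\delta\le\E\big[|Y|(|v|+|u|)\one_A\big]\le K\delta^{-\nu}\,\Pi(\delta)^{1-1/q}+K\,\Pi(\delta)^{1-2/q}.
\]
Here we used $\|Yv\|_q\le K\delta^{-\nu}$, which holds because $Y$ is bounded in $L^{q'}$ for some $q'>q$ and \eqref{track2} covers all exponents. It follows that
\[
\Pi(\delta)\ge c\min\big\{\delta^{(1+\nu)q/(q-1)},\ \delta^{q/(q-2)}\big\}.
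\]
Both exponents tend to $\nu\gamma$ as $q\uparrow\gamma$. Hence
\begin{equation}\label{Pilow}
\Pi(\delta)\ge c\,\delta^{\nu\gamma+\eta},
\end{equation}
which gives the lower bound in \eqref{tailS}.

\emph{Step 2: a nearly empty store forces a spike.} Apply Lemma \ref{lem:unpred}(ii) with
\[
\tau=\delta^{1/H},\qquad n=\lceil\eta\log_2(1/\delta)\rceil,\qquad N=(\nu\gamma+2)/\eta .
\]
In rescaled time the lemma applies as soon as $C\delta>h_0^H$. We have $2^{-Nn}\le\delta^{\nu\gamma+2}$ and $n\le2^n\le2\delta^{-\eta}$. The scale $h$ given by the lemma therefore satisfies
\[
h^H\ge\delta,\qquad h^{H-1}\ge w:=\tfrac12\delta^{\eta-\nu}.
\]
On the event $A\cap\{X_h\ge4h^H\}$, the constraint $S_h\ge0$ implies
\[
\frac1h\int_0^hu_s\,ds\ge\frac{4h^H-2\delta}h\ge2w .
\]
By Jensen's inequality, stationarity and \eqref{ubound},
\[
\frac{cw}n\big(\Pi(\delta)-\delta^{\nu\gamma+2}\big)\le\E\Big(\frac1h\int_0^hu_s\,ds-w\Big)^+\le\E(u-w)^+\le\E(K_1|Y|-w)^+ .
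\]
Setting $z=w/K_1=\delta^{\eta-\nu}/(2K_1)$, we obtain
\begin{equation}\label{link}
\Pi(\delta)-\delta^{\nu\gamma+2}\le K\delta^{\nu-2\eta}\,\E\big[|Y|\one_{\{|Y|>z\}}\big]\qquad\text{if }C\delta>h_0^H .
\end{equation}

\emph{Step 3: conclusion.} Let $2<q<\gamma$. The expectation in \eqref{link} is at most $Kz^{1-q}$, so
\[
\Pi(\delta)\le\delta^{\nu\gamma+2}+K\delta^{\nu-2\eta+(\nu-\eta)(q-1)}.
\]
The last exponent tends to $\nu\gamma$ as $\eta\downarrow0$ and $q\uparrow\gamma$. This proves the upper bound in \eqref{tailS} when $C\delta$ exceeds a constant. By monotonicity in $\delta$, it holds for all $\delta\ge1/C$.

The expectation in \eqref{link} is also at most $K\,\P(|Y|>z)^{1-1/q}$. By \eqref{Pilow}, the left side of \eqref{link} is at least $c\,\delta^{\nu\gamma+\eta}$ for small $\delta$. Hence, for $z$ larger than a constant and $C\delta>h_0^H$,
\[
\P(|Y|>z)\ge c\,z^{-\gamma'},\qquad \gamma'=\frac{\nu(\gamma-1)+3\eta}{\nu-\eta}\cdot\frac q{q-1}.
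\]
Choose $\eta$ and $q$ so that $\gamma'\le\gamma+\eps$. Since $\eta<\eps$, the condition $z\le C^{\nu-\eps}$ implies $C\delta>h_0^H$ for large $C$. Bounded values of $z$ are covered by monotonicity. This proves \eqref{tailY}.

In the fractional case $h_0=0$ and \eqref{rlow} holds for all $C$, so no restriction arises. The statement about $C-S$ follows from the symmetry used in Lemma \ref{lem:spike}.
\end{proof}

\subsection{The fractional system and the large capacity limit}

We first describe the fractional system. The proof uses the link between local time and the loss of mass of a strict local martingale, which is familiar from Elworthy, Li and Yor \cite{ELY}.

\begin{Theorem}\label{thm:frac}
Assume the fractional case of \textbf{\upshape(H2)} and let $(S,Y)$ solve $(\mathbf S_C)$.
\begin{enumerate}
\item[(i)] $\E|Y|^q$ is finite for $0<q<\gamma$ and infinite for $q>\gamma$.
\item[(ii)] Almost surely, $0<S_t<C$ for all $t$. The process $(Y_t)_{t\ge0}$ is a continuous local martingale and is not a martingale.
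\item[(iii)] For $y<y'$, the number $\Nc_T$ of upcrossings of $[y,y']$ by $Y$ during $[0,T]$ satisfies
\[
\lim_{T\to\infty}\frac{\E\,\Nc_T}T=\frac{r(C)}{y'-y}.
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Part (i) follows from Theorem \ref{thm:tail}.

(ii) Fix $m$ with $1/H<m<(2-H)/H$. By \eqref{tailS}, $\E S^{-m}<\infty$, so $t\mapsto S_t^{-m}$ is a.s.\ locally integrable. Since $1/(1-H)<\gamma$, the paths of $u$ are locally in $L^{1/(1-H)}$. Thus $\int_0^\cdot u_s\,ds$ is locally H\"older of order $H$. The paths of $X$ are locally H\"older of order $1/m<H$, and hence so are those of $S$. A zero of $S$ at $t_0$ would give $S_t^{-m}\ge c|t-t_0|^{-1}$ near $t_0$, which is impossible. The same argument applies to $C-S$.

By Proposition \ref{prop:path}, $R^\pm=0$. So $Y$ is a local martingale, and it is continuous because the filtration is Brownian. It is not a martingale, because $V(Y)=r>0$ by \eqref{rlow}.

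(iii) Let $y<y_1<y_2<y'$ and $h=T/n$. Let $\Nc^h$ be the number of upcrossings of $[y_1,y_2]$ along the grid of mesh $h$. Doob's argument provides $\Fc_{ih}$-measurable variables $\xi_i\in\{0,1\}$ with
\[
(y_2-y_1)\Nc^h\le\sum_{i<n}\xi_i(Y_{(i+1)h}-Y_{ih})+(Y_T-y_1)^- .
\]
The sum has expectation at most $rT$, and $\Nc_T\le\liminf_{h\to0}\Nc^h$. Fatou's lemma, followed by $y_1\downarrow y$ and $y_2\uparrow y'$, gives
\begin{equation}\label{upcross}
(y'-y)\,\E\,\Nc_T\le rT+\E(Y-y)^- .
\end{equation}

For the reverse bound, let $\Lambda$ be half the local time of $Y$ at $y$. By Tanaka's formula, $N^\pm=(Y-y)^\pm-\Lambda$ are local martingales. Let $\xi$ be the predictable indicator of the upcrossing phases, each of which runs from a visit to $(-\infty,y]$ until the next visit to $y'$. The measure $d\Lambda$ is carried by these phases. Hence $I=\int_0^\cdot\xi\,d(Y-y)^+$ equals $\Lambda$ plus a local martingale. Also $0\le I_t\le(y'-y)(\Nc_t+1)$. By localization,
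\[
\E\Lambda_T\le(y'-y)(\E\,\Nc_T+1)<\infty .
\]
On $[0,T]$ the processes $N^\pm$ are bounded below by $-\Lambda_T$, so they are supermartingales. Since $Y-y=N^+-N^-$, we get
\[
\big(\E[Y_{t+h}-Y_t|\Fc_t]\big)^+\le\E[N^-_t-N^-_{t+h}|\Fc_t].
\]
Summing over the grid and using stationarity gives $T\,\E(\Delta_hY)^+\le\E[N_0^--N_T^-]=\E\Lambda_T$. Letting $h\to0$, we find $rT\le(y'-y)(\E\,\Nc_T+1)$. Together with \eqref{upcross}, this proves (iii).
\end{proof}

Now assume the regular case of \textbf{(H2)}, and suppose that $\varphi$ is differentiable at $0$. Consider the fractional case with the same $H$, $a$ and $\chi$, and with $y\mapsto\varphi'(0)y$ in place of $\varphi$. We denote its Brownian motion by $W$ and mark its other objects with a star. Thus $(S^*,Y^*)$ is its solution for capacity $1$, with values $\lambda^*$ and $r^*$. By self-similarity, its minimal cost for capacity $C$ is $C^{-2\nu}\lambda^*$, so $r^*=2\nu\lambda^*>0$.

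To compare the two systems we use convergence in varying Hilbert spaces, in the sense of Kuwae and Shioya \cite{KS}. Let $L^C_t=C^{-1/(2H)}L_{C^{1/H}t}$. A \emph{test function} is a bounded continuous function $\phi$ of finitely many increments of a path. Along a sequence $C\to\infty$, an $L^2$-bounded family $\xi^C$ converges \emph{weakly} to $\xi\in L^2(\sigma(W))$ if
\[
\E[\xi^C\phi(L^C)]\to\E[\xi\,\phi(W)]\qquad\text{for every test function }\phi .
\]
It converges \emph{strongly} if in addition $\|\xi^C\|_2\to\|\xi\|_2$. The following properties are checked in the Appendix. Shifts refer to the rescaled flow.

\begin{Lemma}\label{lem:conv}
\begin{enumerate}
\item[(i)] Every $L^2$-bounded sequence has a weakly convergent subsequence. Weak limits preserve almost sure bounds, and $\|\xi\|_2$ and $\E\xi^+$ are weakly lower semicontinuous.
\item[(ii)] If $\xi^C\to\xi$ weakly and $\zeta^C\to\zeta$ strongly, then $\E[\xi^C\zeta^C]\to\E[\xi\zeta]$. Finitely many strongly convergent sequences converge jointly in law.
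\item[(iii)] Both kinds of convergence are preserved by linear combinations, shifts, integration of shifts over bounded intervals, $\E[\,\cdot\,|\Fc_0]$ and $\E[\,\cdot\,|\Gc]$.
\item[(iv)] For each $t$, $X^C_t\to X^*_t$ strongly.
\end{enumerate}
\end{Lemma}

\begin{Theorem}\label{thm:limit}
Assume the regular case of \textbf{\upshape(H2)}, with $\varphi$ differentiable at $0$. As $C\to\infty$, the finite-dimensional distributions of
\[
\big(C^{-1}S_{C^{1/H}t},\ C^\nu Y_{C^{1/H}t},\ C^\nu\bar Y_{C^{1/H}t}\big)_{t\in\R}
\]
converge to those of $(S^*_t,Y^*_t,\bar Y^*_t)_{t\in\R}$. Moreover,
\[
\lambda(C)\sim\lambda^*\,C^{-2(1-H)/H},\qquad r(C)\sim2\nu\lambda^*\,C^{-(2-H)/H}.
\]
\end{Theorem}

\begin{proof}
\emph{Step 1: weak limits.} From any sequence $C\to\infty$ extract a subsequence along which $S^C\to\tilde S$ and $Y^C\to\tilde Y$ weakly, and $r^C\to\tilde r$. By Proposition \ref{prop:moments}, $Y^C$ is bounded in $L^q$ for some $q>2$. Also $\varphi_C(y)\to\varphi'(0)y$ locally uniformly, and $|\varphi_C(y)|\le b_1|y|$. Therefore $\|u^C-\Bc^*(Y^C)\|_2\to0$, and
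\begin{equation}\label{energy}
\E[Y^Cu^C]=\varphi'(0)\|Y^C\|_2^2+\chi\|Y^C-\bar Y^C\|_2^2+o(1).
\end{equation}
By Lemma \ref{lem:conv}, $u^C\to\tilde u:=\Bc^*(\tilde Y)$ weakly and $(\tilde S,\tilde u)\in\Ac_1^*$. For each $h$ we also have $\Delta_hY^C\to\Delta_h\tilde Y$ weakly, so $V(\tilde Y)\le\tilde r$.

\emph{Step 2: identification.} Fix $\delta\in(0,1)$ and $\tau>0$. Let $(G^C,v^C)$ and $(G^*,v^*)$ be the policies of Lemma \ref{lem:track} for the inputs $X^C$ and $X^*$. By \eqref{track} and Lemma \ref{lem:conv}(ii) and (iv),
\[
\limsup\E[Y^Cv^C]\le\E[\tilde Yv^*]+K\tau^{1+H}\delta^{-2/H}.
\]
By \eqref{rent}, $\E[Y^Cu^C]\le\E[Y^Cv^C]-(1-\delta)r^C$. For any $(S',u')\in\Ac_1^*$, formula \eqref{ibp} gives $\E[\tilde Y(v^*-u')]\le(1+\delta)V(\tilde Y)$. We combine these three inequalities, let $\tau\to0$, and then let $\delta\to0$. The result is
\begin{equation}\label{minty}
\limsup\E[Y^Cu^C]+\big(\tilde r-V(\tilde Y)\big)\le\E[\tilde Yu'],\qquad(S',u')\in\Ac^*_1 .
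\end{equation}
Both norms in \eqref{energy} are weakly lower semicontinuous, so $\liminf\E[Y^Cu^C]\ge\E[\tilde Y\tilde u]$. Taking $u'=\tilde u$ in \eqref{minty} now shows that $\tilde r=V(\tilde Y)$ and $\|Y^C\|_2\to\|\tilde Y\|_2$. For general $u'$, \eqref{minty} becomes $\E[\tilde Y(u'-\tilde u)]\ge0$. Thus $(\tilde S,\tilde u)$ is a minimizer, and Theorem \ref{thm:exist} gives $\tilde Y=Y^*$ and $\tilde r=r^*$.

These limits do not depend on the subsequence. Hence $Y^C\to Y^*$ strongly and $r^C\to r^*$. If $\Ec_C$ denotes the rescaled functional, the uniform integrability used in Step 1 also gives
\[
\lambda^C=\E[Y^Cu^C]-\Ec_C(Y^C)\longrightarrow\tfrac12\E[Y^*u^*]=\lambda^* .
\]

\emph{Step 3: the forward component.} By Lemma \ref{lem:conv}, the variables $Y^C_t$, $\bar Y^C_t$ and $S^C_t-S^C_0=\int_0^tu^C_s\,ds-X^C_t$ converge strongly for each $t$. They therefore converge jointly in law for $t$ in any countable dense set $I$. Let $\zeta$ be the limit of $S^C_0$ in a joint subsequential limit law. Then $0\le\zeta+S^*_t-S^*_0\le1$ for all $t\in I$. By Theorem \ref{thm:exist}(ii), ergodicity and continuity, $\inf_IS^*_t=0$ and $\sup_IS^*_t=1$ a.s. Hence $\zeta=S^*_0$, which completes the proof.
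\end{proof}

\begin{Remark}\label{rem:nonunique}
In the fractional case, Theorem \ref{thm:frac}(ii) shows that the solution for any capacity $C'<C$ also satisfies the pathwise equations $(\mathbf S_C)$, with $R^\pm=0$. Condition \eqref{compl} is what selects the right solution.
\end{Remark}

\section{Application: Storage problem}\label{sec:appl}

\subsection{Description of the model}

We take the game of \cite{ABM,MMS} with one region, in its stationary regime. The hard constraint replaces the running cost that those papers put on the battery level. A representative node has net production $Q\in\Hb$. The rest of the world has a $\Gc$-measurable net production $Q^0\in\Hb$ and no storage.

A \emph{strategy} is a pair $(S,\alpha)\in\Hb^2$ with $S_t=S_0+\int_0^t\alpha_s\,ds$ and $0\le S\le C$. Note that $\E\alpha=0$ for every strategy. If the population uses $\alpha$, the spot price is
\[
P^\alpha=p(\bar\alpha-\bar Q-Q^0),
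\]
where $p$ is the inverse demand function. A node that faces the price $P$ and uses $\alpha'$ pays, per unit time,
\[
\mathcal J(\alpha';P)=\E\Big[P(\alpha'-Q)+\frac{c_T}2(Q-\alpha')^2+\frac{c_S}2(\alpha')^2\Big].
\]
The constants $c_T,c_S\ge0$ measure the costs of transmission and of battery use.

\begin{Definition}
A strategy $(S,\alpha)$ is a \emph{stationary mean field Nash equilibrium} if it minimizes $\mathcal J(\,\cdot\,;P^\alpha)$ over all strategies.
\end{Definition}

\subsection{Reformulation: the constrained FBSDE}

Put $x_0=-\E[Q+Q^0]$ and $\varrho=c_T+c_S$. Denote the centred productions by $\xi=Q-\E Q$ and $\xi^0=Q^0-\E Q^0$. We treat two markets.
\begin{itemize}
\item[\textbf{(F)}] \emph{Frictionless exchange.} Here $\varrho=0$, and $p$ is increasing, bi-Lipschitz and differentiable at $x_0$. We set
\[
\varphi(y)=p^{-1}(p(x_0)+y)-x_0,\qquad\chi=0,\qquad D=-\bar\xi-\xi^0 .
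\]
\item[\textbf{(Q)}] \emph{Linear-quadratic costs.} Here $\varrho>0$ and $p(x)=p_0+p_1x$ with $p_1>0$. We set
\[
\varphi(y)=\frac y{\varrho+p_1},\qquad\chi=\frac{p_1}{\varrho(\varrho+p_1)},\qquad D=-\frac{c_T}\varrho(\xi-\bar\xi)-\frac{(c_T+p_1)\bar\xi+p_1\xi^0}{\varrho+p_1}.
\]
\end{itemize}
In both cases $X_t=\int_0^tD_s\,ds$. Then $(S,\alpha)$ is a strategy if and only if $(S,\alpha+D)\in\Ac_C$.

\begin{Proposition}\label{prop:game}
Suppose that $X$ satisfies \textbf{\upshape(H1)}, and let $(S,Y)$ solve $(\mathbf S_C)$. Then $(S,\Bc(Y)-D)$ is an equilibrium, and all equilibria have the same price $P$. In case \textbf{\upshape(F)}, $P=p(x_0)+Y$. In case \textbf{\upshape(Q)}, the equilibrium rate $\alpha$ is unique, $Y$ is the marginal cost $P+c_T(\alpha-Q)+c_S\alpha$ minus its mean, and
\[
P=P^\infty+\frac{p_1}{\varrho+p_1}\,\bar Y,\qquad P^\infty:=p(x_0)-\frac{p_1(c_S\bar\xi+\varrho\,\xi^0)}{\varrho+p_1}.
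\]
\end{Proposition}

\begin{proof}
Let $(\hat S,\alpha)$ be any strategy. In case \textbf{(Q)}, its centred marginal cost is
\[
\hat Y=\varrho\alpha+p_1\bar\alpha-c_T\xi-p_1(\bar\xi+\xi^0).
\]
The operator $\Bc$ is the inverse of $\alpha\mapsto\varrho\alpha+p_1\bar\alpha$, and $D=-\Bc(c_T\xi+p_1(\bar\xi+\xi^0))$. Hence $\Bc(\hat Y)=\alpha+D$. By convexity, $\alpha$ is an equilibrium if and only if $\E[\hat Y(\alpha'-\alpha)]\ge0$ for all strategies $\alpha'$. This says that $(\hat S,\alpha+D)$ minimizes $J$ on $\Ac_C$, so Theorem \ref{thm:exist} applies. The formula for $P$ follows by solving for $\bar\alpha$.

In case \textbf{(F)}, put $\hat Y=P^\alpha-p(x_0)$, so that $\varphi(\hat Y)=\bar\alpha+D$. Since $\E[\hat Y\alpha]=\E[\hat Y\bar\alpha]$, the equilibrium condition reads $\E[\hat Y(\alpha'-\bar\alpha)]\ge0$ for all strategies $\alpha'$. This says that $(\E[\hat S|\Gc],\hat Y)$ solves $(\mathbf S_C)$, which forces $\hat Y=Y$. Conversely, $X$ is $\Gc$-measurable, so $Y=\bar Y$ by Theorem \ref{thm:exist}(i). Thus $\alpha=\varphi(Y)-D$ satisfies $\alpha=\bar\alpha$ and is an equilibrium.
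\end{proof}

\subsection{Price spikes with large batteries}

Suppose now that $D_t=\int_{-\infty}^tk(t-s)\cdot dL_s$, as in the regular case of \textbf{(H2)}. An increment of $L$ at time $s$ revises the forecast of $D_t$ by $k(t-s)\cdot dL_s$. The jumps of $L$ thus represent the abrupt changes of weather forecast that motivate \cite{MMS}. For a nonzero vector $k_0$, the following examples are covered.
\begin{itemize}
\item The kernel $k(t)=e^{-\mu t}k_0$ with $\mu>0$ gives an Ornstein--Uhlenbeck process with jumps. Here $H=1/2$ and $\gamma=3$, in agreement with the tangent feedback of \cite{LS}.
\item The kernel $k(t)=(1+t)^{H-3/2}k_0$ with $H>1/2$ gives long memory. For instance, $H=3/4$ gives $\gamma=5$.
\item Replacing $k(t)$ by $k(t-\ell)\one_{\{t\ge\ell\}}$ leaves the law of $D$ unchanged and gives the nodes a perfect forecast over the horizon $\ell$. It changes neither $H$ nor $a$.
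\end{itemize}

\begin{Corollary}
Assume that $X$ satisfies the regular case of \textbf{\upshape(H2)}. The limits below are in finite-dimensional distributions, as $C\to\infty$, on the time scale $C^{1/H}$.
\begin{enumerate}
\item[(i)] In case \textbf{\upshape(F)}, $P-p(x_0)$ satisfies both bounds in \eqref{tailY}, and $C^\nu(P-p(x_0))$ converges to the strict local martingale $Y^*$.
\item[(ii)] In case \textbf{\upshape(Q)}, the centred marginal cost of a node satisfies \eqref{tailY} and its battery level satisfies \eqref{tailS}. The difference $P-P^\infty$ satisfies the upper bound in \eqref{tailY}, and $C^\nu(P-P^\infty)$ converges to $\frac{p_1}{\varrho+p_1}\bar Y^*$.
\item[(iii)] If moreover $a^1=0$ in case \textbf{\upshape(Q)}, so that the common noise dominates on long time scales, then this limit is a strict local martingale with tail exponent $(2-H)/(1-H)$.
\end{enumerate}
\end{Corollary}

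\begin{proof}
Combine Proposition \ref{prop:game} with Theorems \ref{thm:tail}, \ref{thm:frac} and \ref{thm:limit}. The upper bound for $P-P^\infty$ follows from Proposition \ref{prop:moments}, since $\|\bar Y\|_q\le\|Y\|_q$. If $a^1=0$, then $X^*$ is $\Gc$-measurable, and $\bar Y^*=Y^*$ by Theorem \ref{thm:exist}(i).
\end{proof}

By the third example, a perfect forecast over any fixed horizon changes neither the exponent nor the limit. By Proposition \ref{prop:foresight}, knowledge of the whole future removes the power tail.

\begin{Remark}
Two questions are not settled here. Theorem \ref{thm:tail} identifies the exponents but not the constants, so it does not decide whether $\E|Y^*|^\gamma$ is finite. In case \textbf{(Q)} with $a^0\ne0$ and $a^1\ne0$, we obtain the exact exponent for the marginal cost of a node, but only an upper bound on the tail of the spot price.
\end{Remark}

\section{Appendix}

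In both cases of \textbf{(H2)} we have
\begin{equation}\label{kernel}
|\kappa(t)|\le Kt^{H-1/2},\qquad|\kappa'(t)|\le Kt^{H-3/2}\qquad\text{for a.e.\ }t>0 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:unpred}]
For $g\in L^2(\R;\R^d)$ write $I(g)=\int g(-s)\cdot dL_s$. The function $\psi(x)=\log\E e^{x\cdot L_1}$ equals $|x|^2/2+O(|x|^3)$ near $0$. Hence
\begin{equation}\label{laplace}
\log\E e^{I(g)}=\int_\R\psi(g(s))\,ds\le K\|g\|_{L^2}^2
\end{equation}
whenever $\sup|g|$ is below a fixed constant. In the fractional case no bound on $\sup|g|$ is needed.

Put $g_h(s)=h^{-H}(\kappa(h+s)-\kappa(s))$, so that $h^{-H}X_h=I(g_h)$. Let $\beta=\min(H,1-H)$. Using the first bound in \eqref{kernel} for $s\le h$ and the second for $s\ge h$, we get
\begin{equation}\label{gh}
|g_h(s)|\le Ks^{-1/2}\min(s/h,\,h/s)^\beta,\qquad s>0 .
\end{equation}
The integral $\int_{-\infty}^0|g_h|^2=h^{-2H}\int_0^h|\kappa|^2$ is bounded in $h$ and tends to $|a|^2/(2H)$ as $h\to\infty$. In the fractional case it equals this limit. This proves (i).

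In the regular case, $\sup_s|\kappa(h+s)-\kappa(s)|$ is at most $Kh$ for $h\le1$. For $h\ge1$ it is at most $K\max(1,h^{H-1/2})$, because $\kappa$ is bounded if $H\le1/2$, and by integration of the bound on $k$ if $H>1/2$. Thus
\begin{equation}\label{ghsup}
\sup|g_h|\le K\min(1,h^{-\beta}).
\end{equation}
In both cases \eqref{laplace} now shows that $h^{-H}X_h$ has an exponential moment bounded uniformly in $h$. This proves \textbf{(H1)}.

For (ii), write $h^{-H}X_h=\Phi_h+\Xi_h$, where
\[
\Phi_h=I(g_h\one_{(0,\infty)}),\qquad \Xi_h=I(g_h\one_{(-\infty,0)}).
\]
The forecast $\Phi_h$ is $\Fc_0$-measurable, and $\Xi_h$ is independent of $\Fc_0$. Let $h_j=2^j\tau$ and $g=\sum_{j=1}^ng_{h_j}\one_{(0,\infty)}$. By \eqref{gh},
\[
|g(s)|\le Ks^{-1/2}\min\big\{1,(s/\tau)^\beta,(2^n\tau/s)^\beta\big\},
\]
so $\|g\|_{L^2}^2\le Kn$. In the regular case, \eqref{ghsup} gives $\sup|g|\le K$ for $\tau\ge1$. Apply \eqref{laplace} to a small negative multiple of $g$. Chernoff's bound then yields $R>0$, independent of $n$ and $\tau$, such that
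\[
\P\Big(\sum_{j=1}^n\Phi_{h_j}\le-Rn\Big)\le2^{-Nn}.
\]
Outside this event, $\Phi_{h_j}>-R$ for at least one $j$. Hence there is a deterministic $h\in\{h_1,\dots,h_n\}$ with
\[
\P(A\cap\{\Phi_h>-R\})\ge\frac1n\big(\P(A)-2^{-Nn}\big).
\]
In the fractional case $\Xi_h$ is a centred Gaussian variable of variance $|a|^2/(2H)$. In the regular case it converges in law to such a variable as $h\to\infty$, by \eqref{laplace} and \eqref{ghsup}. So $\P(\Xi_h\ge R+4)\ge c$ for all $h>h_0$, where $h_0=0$ in the fractional case and we take $h_0\ge1$ in the regular case. The independence of $\Xi_h$ from $\Fc_0$ gives (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conv}]
The test functions form an algebra, and the variables $\phi(W)$ are dense in the separable space $L^2(\sigma(W))$. By the central limit theorem, $\E\phi(L^C)\to\E\phi(W)$. In particular, $\|\phi(L^C)\|_2\to\|\phi(W)\|_2$.

(i) A diagonal argument and the Riesz representation theorem give weak compactness and the lower semicontinuity of the norm. The other two assertions follow by testing against functions with $0\le\phi\le1$.

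(ii) Expanding the square shows that $\zeta^C\to\zeta$ strongly if and only if, for each $\eps>0$, some test function $\phi$ satisfies
\begin{equation}\label{strong}
\|\zeta-\phi(W)\|_2<\eps,\qquad\limsup\|\zeta^C-\phi(L^C)\|_2<\eps .
\end{equation}
Both assertions follow from this approximation.

(iii) The claim for linear combinations and shifts follows from the definition and \eqref{strong}. For integrals, apply dominated convergence to $\int\E[\xi^C_s\phi(L^C)]\,ds$ and to $\iint\E[\xi^C_s\xi^C_t]\,ds\,dt$.

Next let $\phi=\phi_1\phi_2$, where $\phi_1$ depends on increments before time $0$ and $\phi_2$ on increments after time $0$. Then $\E[\phi(L^C)|\Fc_0]=\phi_1(L^C)\,\E\phi_2(L^C)$, which converges strongly to $\E[\phi(W)|\Fc_0]$. Such products span a dense subspace and conditional expectation is a contraction. By \eqref{strong}, it therefore preserves strong convergence. Since it is self-adjoint, (ii) shows that it also preserves weak convergence. For $\Gc$, use products of a function of $L^0$ and a function of $L^1$.

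(iv) With $T=C^{1/H}$ and $\kappa_C(t)=T^{1/2-H}\kappa(Tt)$, we have
\[
X^C_t=\int_\R\big(\kappa_C(t-s)-\kappa_C(-s)\big)\cdot dL^C_s .
\]
The kernels $\kappa_C$ satisfy \eqref{kernel} uniformly in $C$ and converge pointwise to the fractional kernel. By dominated convergence, the integrands converge in $L^2(\R)$. The increments of $L^C$ converge strongly to those of $W$, by the central limit theorem and because their covariances agree. Approximating the limiting integrand by step functions and using the It\^o isometry and \eqref{strong} gives the result.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABM} C. Alasseur, I. Ben Tahar and A. Matoussi. An extended mean field game for storage in smart grids. \emph{J. Optim. Theory Appl.} 184 (2020); arXiv:1710.08991.
\bibitem{Au} A. Autran. Singular tracking of fractional Brownian motion under proportional costs. arXiv:2611.01727.
\bibitem{CD} R. Carmona and F. Delarue. Mean field forward-backward stochastic differential equations. \emph{Electron. Commun. Probab.} 18 (2013).
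\bibitem{CH} A. M. G. Cox and D. G. Hobson. Local martingales, bubbles and option prices. \emph{Finance Stoch.} 9 (2005).
\bibitem{CFGZ} J. Cruise, L. Flatley, R. Gibbens and S. Zachary. Control of energy storage with market impact: Lagrangian approach and horizons. \emph{Oper. Res.} 67 (2019).
\bibitem{DL} A. Deaton and G. Laroque. On the behaviour of commodity prices. \emph{Rev. Econ. Stud.} 59 (1992).
\bibitem{DST} R. Dumitrescu, R. Silvente and P. Tankov. Price impact and long-term profitability of energy storage. arXiv:2410.12495.
\bibitem{ELY} K. D. Elworthy, X.-M. Li and M. Yor. The importance of strictly local martingales; applications to radial Ornstein--Uhlenbeck processes. \emph{Probab. Theory Related Fields} 115 (1999).
\bibitem{FG} C. Feng and C. Garry. Well-posedness of fully coupled McKean--Vlasov FBSDEs with jumps under full-tuple law dependence. arXiv:2608.23203.
\bibitem{GS} D. Gomes and J. Sa\'ude. A mean-field game approach to price formation in electricity markets. arXiv:1807.07088.
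\bibitem{HR} J. Haslett and A. E. Raftery. Space-time modelling with long-memory dependence: assessing Ireland's wind power resource. \emph{J. Roy. Statist. Soc. Ser. C} 38 (1989).
\bibitem{HP} Y. Hu and S. Peng. Solution of forward-backward stochastic differential equations. \emph{Probab. Theory Related Fields} 103 (1995).
\bibitem{Hu} H. E. Hurst. Long-term storage capacity of reservoirs. \emph{Trans. Amer. Soc. Civil Eng.} 116 (1951).
\bibitem{KL} Z. Kabluchko and M. Lifshits. Least energy approximation for processes with stationary increments. arXiv:1506.08369.
\bibitem{KS} K. Kuwae and T. Shioya. Convergence of spectral structures: a functional analytic theory and its applications to spectral geometry. \emph{Comm. Anal. Geom.} 11 (2003).
\bibitem{LP} M. Lifshits and A. Podchishchailov. Asymptotic distribution of the derivative of the taut string accompanying Wiener process. arXiv:2411.04690.
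\bibitem{LS} M. Lifshits and E. Setterqvist. Energy of taut strings accompanying Wiener process. \emph{Stochastic Process. Appl.} 125 (2015); arXiv:1405.1651.
\bibitem{MMS} A. Manai, A. Matoussi and R. Salhi. Mean-field backward-forward SDE with jumps and storage problem in smart grids. arXiv:1906.08525.
\bibitem{No} I. Norros. A storage model with self-similar input. \emph{Queueing Systems} 16 (1994).
\bibitem{Pe} R. Peyre. Fractional Brownian motion satisfies two-way crossing. \emph{Bernoulli} 23 (2017).
\bibitem{Pr} P. Protter. \emph{Stochastic Integration and Differential Equations}, 2nd ed. Springer, 2005.
\bibitem{Ra} K. M. Rao. Quasi-martingales. \emph{Math. Scand.} 24 (1969).
\end{thebibliography}

\end{document}
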